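# Temporal Privacy Leakage between Neighboring Locations: A Sharp Threshold for Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Yoshikawa, Xiao and Xiong showed that the privacy loss of event-level $\epsilon$-differential privacy (DP) can accumulate over $T$ releases when the adversary knows a Markov model of the user's movement. Their bound covers all pairs of locations, and on a large map it equals $\epsilon T$. We ask how much is leaked about which of two *neighboring* cells the user occupies. We answer this asymptotically for every aperiodic finite-range random walk on a lattice or torus, in the worst case over all $\epsilon$-DP mechanisms. First, the leakage converges to the width of a Fisher–Rao ball of radius $\sqrt{2\epsilon}\log T$. Second, once this radius passes a finite threshold $R$, the leakage is $T\exp(-(R+o(1))/\sqrt{2\epsilon})$. On an infinite lattice it therefore grows linearly in $T$ for every $\epsilon>0$. Third, the largest safe budget is of order $1/\log^2T$, and we find its leading constant. Earlier bounds certify only $O(1/T)$. On a torus of side $n$, with additive slack $\delta$, the asymptotic formulas hold with $T$ replaced by $\min\{T,n,\log(1/\delta)\}$.

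## I. Introduction

A server that publishes location statistics usually protects each time point with a separate DP guarantee [5], [6]. Cao et al. [1] observed that an adversary who knows how a user moves can combine all the releases to attack a single time point. They called the resulting loss *temporal privacy leakage* and bounded it by a recursion on the transition matrix.

Their motivating example is a road network, where two distant locations have no common successor. For such a matrix the recursion returns $\epsilon T$. This is the correct value for two locations so far apart that trajectories through them cannot meet. However, a user may accept that her district is known and still wish to hide which block she is on.

**Example 1.** A user walks along an infinite road divided into cells. At each time she moves left, stays, or moves right, with probabilities $1/4,1/2,1/4$. The server publishes $\epsilon$-DP counts at $T$ time points. The adversary wants to know whether she was in cell $0$ or cell $1$ at a given time. Walks from these cells can be coupled to meet, which suggests a small leakage. But the meeting time has infinite mean, and the two walks never have the same set of reachable cells.

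We show that if $\epsilon\to0$ and $\sqrt\epsilon\log T\to x$, the worst-case leakage is
$$
4\operatorname{arsinh}(\tan x)+o(1)\quad\text{if }x<\frac\pi2,
\qquad\qquad
T^{\,1-\pi/(2x)+o(1)}\quad\text{if }x>\frac\pi2 .
$$

Later methods do not detect this behavior. Markov quilts [2] and influence curves [3] allow us to protect only neighboring cells. However, they need a bounded likelihood ratio between the positions of the two walks at some other time. In Example 1 this ratio is always infinite, so they also return $\epsilon T$. We therefore study three questions:

- What can DP outputs tell the adversary about the user's motion? (Section III)
- How large is the leakage between neighboring cells? (Section IV)
- What is the largest budget that keeps it below a target $\alpha$? (Section V)

### A. Contributions

First, we prove a *speed limit* for the adversary's posterior. Between time scales $t$ and $t'$, the user's average velocity moves by at most about $\sqrt{2\epsilon}\log(t'/t)$ in the Fisher metric. This holds for every event-level $\epsilon$-DP mechanism, including those whose noise is correlated over time.

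Second, we give a matching attack on ordinary Laplace counts. Together, these results determine the limiting leakage below a sharp threshold and its growth rate above it (Theorem 1).

Third, we obtain the optimal budget up to a factor $1+o(1)$ (Corollary 2). The required Laplace noise has scale $\Theta(\log^2T)$, compared with $\Theta(T)$ from [1]–[3]. With slack $\delta$, a scale of $O((\log\log(1/\delta))^2)$ suffices for all horizons at once.

Both halves of the proof build on an idea of Khanin, Khmelev and Sobolevskii [4] from Hamilton–Jacobi theory, described in Section VI.

## II. Preliminaries

### A. Differential Privacy

As in [1], the adversary knows the data of all users except the target. We therefore regard the entire release as a randomized function $\mathcal M$ of the target's locations $(l^1,\dots,l^T)$.

**Definition 1 (Event-level DP [6]).** $\mathcal M$ is $\epsilon$-DP if changing one entry of any input sequence changes the probability of any set of outputs by a factor of at most $e^\epsilon$.

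Releasing one count per time point with independent $Lap(1/\epsilon)$ noise satisfies this definition [5].

### B. Problem Setting

The map is the torus $\mathbb Z_n^d$, or $\mathbb Z^d$ if $n=\infty$. The user's steps have a law $\mu$ with finite support $A\subset\mathbb Z^d$. We assume *aperiodicity*: the differences $A-A$ generate $\mathbb Z^d$.

Given $l^t=a$, the future is a walk from $a$ with step law $\mu$. The past is an independent walk from $a$ with the reflected law. These are the forward and backward correlations of [1] under a uniform prior.

**Definition 2 (Leakage at displacement $z$).** Let $\delta\in[0,1)$ and $z\in\mathbb Z^d$. Then $\mathrm{TPL}(z)$ is the least $\alpha\ge0$ such that
$$\Pr(\mathcal M\in O\mid l^t=a+z)\le e^\alpha\Pr(\mathcal M\in O\mid l^t=a)+\delta$$
for all $\epsilon$-DP mechanisms $\mathcal M$, output sets $O$, times $t$ and cells $a$. We write $\mathrm{TPL}$ for the maximum over the unit vectors $z=\pm e_1,\dots,\pm e_d$.

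For $\delta=0$, this is the likelihood ratio of [1] restricted to a given displacement. In that case $\mathrm{TPL}(z)\le\|z\|_1\mathrm{TPL}$, so a bound on $\mathrm{TPL}$ gives geo-indistinguishability [8] of the user's location at each time.

Our formulas depend on $T$, $n$ and $\delta$ only through the *effective horizon*
$$N=\min\{T,\ n,\ \log(1/\delta)\}.$$

Unless stated otherwise, asymptotics are for $\epsilon\to0$. Positive constants $c,C$ and terms $o(1)$ depend only on $\mu$ and on quantities declared fixed. They are uniform in $T,n,\delta$ and the mechanism. Logarithms are natural.

### C. Tilted Walks

For $\theta\in\mathbb R^d$, put
$$\Lambda(\theta)=\log\sum_x\mu(x)e^{\langle\theta,x\rangle},\qquad \mu_\theta(x)=\mu(x)e^{\langle\theta,x\rangle-\Lambda(\theta)}.$$
The tilted law $\mu_\theta$ has mean $\nabla\Lambda(\theta)$ and positive definite covariance $H(\theta)=\nabla^2\Lambda(\theta)$.

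Write $\|u\|_\theta^2=u^{\mathsf T}H(\theta)u$. The *Fisher length* of a piecewise smooth curve $\phi$ is $\int\|\phi'\|_\phi$. Let $\rho$ be the resulting distance. Table I defines the quantities in our results.

**Table I. Geometric notation.**

| Symbol | Definition | Meaning |
|---|---|---|
| $B_r$ | $\{\theta:\rho(0,\theta)\le r\}$ | Fisher–Rao ball |
| $R$ | $\liminf_{\lvert\theta\rvert\to\infty}\rho(0,\theta)$ | distance to infinity |
| $h_r(z)$ | $\sup_{\theta\in B_r}\langle\theta,z\rangle$ | support function |
| $W_r(z)$ | $h_r(z)+h_r(-z)$ | width in direction $z$ |
| $W_r$ | $\max_iW_r(e_i)$ | largest coordinate width |

**Lemma 1.**

(i) We have $0<R<\infty$. For $r\in[0,R)$, the ball $B_r$ is compact and $h_r(z)$ is continuous in $r$. On this interval, $W_r$ increases strictly from $0$ to $\infty$.

(ii) Let $D$ be the diameter of $A$. If $\theta$ and $\theta'$ are joined by a curve of Fisher length at most $\lambda$ and Euclidean length at most $L$, then $\mathrm{KL}(\mu_\theta\|\mu_{\theta'})\le\frac12\lambda^2e^{DL}$.

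(iii) Fix $\ell>R$. There is a nonzero $\nu\in\mathbb Z^d$ with the following property. For every $m\ge2$, some curve from $0$ has Fisher length at most $\ell$, has Euclidean length at most $C\log m$, and ends at a point $\theta^*$ such that the steps not maximizing $\langle\nu,\cdot\rangle$ on $A$ have total $\mu_{\theta^*}$-mass less than $1/m$.

Let $\xi_1,\xi_2,\dots$ be independent, with law $\mu$ under $P$ and law $\mu_\theta$ under $P_\theta$. Put $S_t=\xi_1+\dots+\xi_t$ and $p_t(x)=P(S_t=x)$. The rate function is $I(w)=\sup_\theta\{\langle\theta,w\rangle-\Lambda(\theta)\}$.

We use standard facts on exponential families [15]. The map $\nabla\Lambda$ is a diffeomorphism onto the interior of $\operatorname{conv}A$. Its inverse is $\vartheta=\nabla I$, and $\nabla^2I(w)=H(\vartheta(w))^{-1}$. In the velocity coordinate $w$, the Fisher metric is thus $\nabla^2I(w)$. The following estimates are also classical.

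**Lemma 2.** Always $p_t(x)\le e^{-tI(x/t)}$. Fix $z\in\mathbb Z^d$. As $t\to\infty$, uniformly for $\vartheta(x/t)$ in a fixed compact set,
$$p_t(x)\ge ct^{-d/2}e^{-tI(x/t)},\qquad \frac{p_t(x-z)}{p_t(x)}=e^{\langle\vartheta(x/t),z\rangle+o(1)}.$$

Both lemmas are proved in Appendix A.

## III. Analyzing the Adversary's Posterior

We first treat one direction of time. Section III-A relates the leakage to the user's velocity under the posterior, and Section III-B limits that velocity.

### A. Outputs as Likelihoods

**Definition 3.** An *$\epsilon$-likelihood* is a positive function $f(x_1,x_2,\dots)$ of points of $\mathbb Z^d$ with two properties. It depends only on the first $T$ arguments, taken modulo $n$. Changing one argument changes it by a factor of at most $e^\epsilon$. We put
$$Z(a)=E f(a+S_1,a+S_2,\dots).$$
The *posterior* $Q_a$ has density $f(a+S_1,a+S_2,\dots)/Z(a)$ with respect to $P$.

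The probability that an $\epsilon$-DP mechanism outputs a point of $O$ is an $\epsilon$-likelihood, unless it vanishes identically.

**Lemma 3.** Let $\epsilon\le1$, and let $\mathcal E$ be an event determined by $\xi_1,\dots,\xi_t$.

(i) $Q_a(\mathcal E\mid S_t=x)\le e^{\epsilon t}P(\mathcal E\mid S_t=x)$ whenever $p_t(x)>0$.

(ii) $\displaystyle\frac{Z(a+z)}{Z(a)}\ge e^{-\epsilon t}\,E_{Q_a}\frac{p_t(S_t-z)}{p_t(S_t)}$.

(iii) If $f\le1$ and $Z(a)\ge\delta$, then $Q_a(\mathcal E)\le e^{\epsilon t+CN}P(\mathcal E)$.

*Proof.* Let $F(x_1,\dots,x_t)$ be the mean of $f$ when the first $t$ positions are prescribed and the walk continues from $x_t$. Two sequences with the same last point have values of $F$ within a factor $e^{\epsilon t}$. This gives (i).

For (ii), let $F_a(y)$ be the mean of $F$ over walks from $a$ conditioned to be at $y$ at time $t$. Then $F_{a+z}(y)\ge e^{-\epsilon t}F_a(y)$ when both are defined. Hence
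$$Z(a+z)\ge e^{-\epsilon t}\sum_{x:\,p_t(x)>0}p_t(x-z)F_a(a+x).$$
Now use $Q_a(S_t=x)=p_t(x)F_a(a+x)/Z(a)$.

For (iii), the first $t$ steps have density $F/Z(a)$. This is at most $e^{\epsilon T}$ and at most $1/\delta$. It remains to bound it by $e^{\epsilon t+Cn}$.

By aperiodicity, there are $k_0$ and $y$ such that each of $y,y+e_1,\dots,y+e_d$ is a sum of exactly $k_0$ elements of $A$. So in exactly $k=k_0dn$ steps, every cell of the torus leads to every cell with probability at least $e^{-Cn}$. Conditioning on the cell at time $t+k$ shows that any two values of $F$ are within a factor $e^{\epsilon(t+k)+Cn}$. Since $Z(a)$ is an average of such values, (iii) follows. ∎

Take $1\ll t\ll1/\epsilon$ in part (ii). By Lemma 2, if the posterior concentrates the initial velocity $S_t/t$ near $\nabla\Lambda(\theta)$, the log-likelihood ratio of $a+z$ to $a$ is at least about $\langle\theta,z\rangle$. We therefore need to know which initial velocities an output can make the adversary believe in.

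### B. A Speed Limit

Put $\eta=\epsilon^{1/8}$. Given an integer $t_0\ge\epsilon^{-3/4}$, define
$$t_j=\lceil(1+\eta)t_{j-1}\rceil,\qquad w_j=S_{t_j}/t_j,\qquad\theta_j=\vartheta(w_j).\tag{1}$$
Here $\theta_j$ is defined only when $w_j$ is interior to $\operatorname{conv}A$.

**Lemma 4 (Speed limit).** Fix $r>0$ and a compact set $\Theta\subset\mathbb R^d$. For every $\epsilon$-likelihood and every $a$, the following holds with $Q_a$-probability $1-o(1)$. Whenever $i<k$, $t_k\le t_0e^{r/\sqrt{2\epsilon}}$ and $\theta_{i+1},\dots,\theta_k\in\Theta$, the tilt $\theta_i$ is defined and
$$\rho(\theta_i,\theta_k)\le\sqrt{2\epsilon}\,\log(t_k/t_i)+o(1).$$
The error terms are uniform in $t_0$, $i$ and $k$.

*Proof.* See Appendix B. ∎

Intuitively, a curved trajectory is less probable than a straight one with the same endpoints. Over $t$ steps, an output can compensate for this by a factor of at most $e^{\epsilon t}$. The lemma combines this constraint over all time scales.

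## IV. Calculating the Leakage

We state the main result, prove the upper bound, and then construct a matching attack.

### A. The Leakage Law

**Theorem 1.** Let $\epsilon\to0$, let $T,n,\delta$ vary arbitrarily with $\epsilon$, and put $r_\epsilon=\sqrt{2\epsilon}\log N$.

(a) If $r_\epsilon\to r_*\in[0,R)$, then $\mathrm{TPL}(z)\to W_{r_*}(z)$ for every fixed $z$.

(b) If $\liminf r_\epsilon>R$, then
$$\mathrm{TPL}=N\exp\Big(-\frac{R+o(1)}{\sqrt{2\epsilon}}\Big).$$

In both cases, the lower bound is attained by releasing one count per time point with independent $Lap(1/\epsilon)$ noise.

**Example 2 (Two-way road).** In Example 1, $\Lambda(\theta)=2\log\cosh(\theta/2)$. Integrating $\sqrt{\Lambda''}$ gives $\rho(0,\theta)=\sqrt2\arctan\sinh(|\theta|/2)$. Thus $R=\pi/\sqrt2$ and $W_r=4\operatorname{arsinh}\tan(r/\sqrt2)$, which yields the formulas stated there.

**Example 3 (One-way road with congestion).** The user advances one cell with probability $\sin^2\gamma$, where $0<\gamma<\pi/2$, and otherwise waits. Fisher distance is twice the change in this angle. Therefore
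$$R=\min\{2\gamma,\ \pi-2\gamma\},\qquad W_r=2\log\frac{\tan(\gamma+r/2)}{\tan(\gamma-r/2)}.$$

### B. Upper Bound for All Mechanisms

**Theorem 2.** Fix $z$ and $r\in(0,R)$. Then
$$\mathrm{TPL}(z)\le W_r(z)+3Ne^{-r/\sqrt{2\epsilon}}+o(1).$$

*Proof.* We first show that every $\epsilon$-likelihood $f\le1$ with $Z(a)\ge\delta$ satisfies
$$\log\frac{Z(a)}{Z(a-z)}\le h_r(z)+Ne^{-r/\sqrt{2\epsilon}}+o(1).\tag{2}$$

Fix $r'\in(r,R)$. Use the grid (1) with
$$t_0=\big\lceil\max\{\epsilon^{-3/4},\ \epsilon^{-1}Ne^{-r/\sqrt{2\epsilon}}\}\big\rceil,$$
and let $k$ be the last index with $t_k\le t_0e^{r/\sqrt{2\epsilon}}$. Since $t_{k+1}\le2t_k$, we have $N\le2\epsilon t_k$. Lemma 3(iii) and Hoeffding's inequality give
$$Q_a\big(|w_k-\nabla\Lambda(0)|>\epsilon^{1/4}\big)\le2d\exp(C\epsilon t_k-c\sqrt\epsilon\,t_k)=o(1).$$
So $\theta_k=o(1)$ with probability $1-o(1)$.

Apply Lemma 4 with $\Theta=B_{r'}$. If $\theta_{i+1},\dots,\theta_k\in B_{r'}$, then $\rho(0,\theta_i)\le r+o(1)<r'$. By downward induction, $\theta_0\in B_{r'}$ with probability $1-o(1)$. Lemma 3(ii) with displacement $-z$, together with Lemma 2, now gives
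$$Z(a-z)/Z(a)\ge\exp\big(-\epsilon t_0-h_{r'}(z)-o(1)\big).$$
Since $r'>r$ was arbitrary and $h_r(z)$ is continuous, this proves (2).

Now take $\mathcal M,O,t,a$ as in Definition 2. We may assume $\Pr(\mathcal M\in O\mid l^t=a+z)>\delta$. We change three things from $a+z$ to $a$, one at a time, and bound the decrease in the log-probability of $O$.

1. *The start of the future walk.* Averaging over the past gives an $\epsilon$-likelihood of the future, so (2) bounds the decrease. In particular, it is at most $N+C$.
2. *The start of the past walk.* The probability is now at least $\delta e^{-N-C}$, which corresponds to an effective horizon of at most $2N+C$. The reflected law has balls $-B_r$. By (2), the decrease is at most $h_r(-z)+2Ne^{-r/\sqrt{2\epsilon}}+o(1)$.
3. *The entry at time $t$.* The decrease is at most $\epsilon$.

Adding the three bounds proves the theorem. ∎

### C. A Matching Attack

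The adversary watches the count in a moving region, which we call the *corridor*. It starts with an unusual velocity and slowly returns to the usual one. We choose its course so that persistently high counts are best explained by the user having followed it almost from the start.

**Parameters.** Fix $0<\ell<r$ and $C_0$. Let $\theta^*$, which may depend on $\epsilon$, be joined to $0$ by a curve of Fisher length at most $\ell$ and Euclidean length at most $C_0\log(1/\epsilon)$. Divide a horizon $U=Km$ into $K$ blocks of length $m=\lceil\epsilon^{-2}\rceil$. We assume that
$$s:=m\big\lfloor Ke^{-r/\sqrt{2\epsilon}}\big\rfloor\ge\epsilon^{-4}.\tag{3}$$

**The course.** Parametrize the curve by $\phi$ so that $\phi(0)=0$ and
$$\|\phi'\|_\phi+\epsilon^{1/4}|\phi'|=1.\tag{4}$$
It reaches $\theta^*$ by parameter $\ell+o(1)$. Extend $\phi$ by constants to the whole real line. Fix $\beta\in(\ell/r,1)$, put $\kappa=\beta\sqrt{2\epsilon}$, and give block $i$ the tilt
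$$\psi_i=\phi\big(\kappa\log(K/i)-\kappa\big).$$
Since $\beta r>\ell$, for small $\epsilon$ we have
$$\psi_i=\theta^*\quad\text{whenever }im\le s.\tag{5}$$
Obtain a distribution $q_i$ from $\mu_{\psi_i}$ by rounding every mass down to a multiple of $1/m$ and giving the remainder to a most likely step.

**The corridor.** A $U$-step path from $0$ is *conforming* if its steps in each block $i$ have empirical distribution $q_i$. For $\epsilon^{-3}\le t\le U$, let $\Gamma_t$ be the set of positions of conforming paths at time $t$. At other times let $\Gamma_t$ be empty. On $\mathbb Z^d$, consider the $\epsilon$-likelihood
$$f(x_1,x_2,\dots)=\exp\Big(\epsilon\sum_{t\le U}\mathbf 1[x_t\in\Gamma_t]\Big).\tag{6}$$
Let $\tau$ be the first time $t$ at which the walk is in $\Gamma_t$, with $\tau=\infty$ if there is none. Write $Z(b;\mathcal E)$ for the contribution of an event $\mathcal E$ to $Z(b)$.

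**Lemma 5 (Late entry is unlikely).** Fix $b\in\mathbb Z^d$. For small $\epsilon$ and all $u\in[\epsilon^{-4},U]$,
$$Z(b;\tau\ge u)\le e^{-c\epsilon u}Z(0).$$

*Proof.* See Appendix C. ∎

**Theorem 3.** Assume (3).

(a) Fix $z$, and fix $\theta^*$ with $\rho(0,\theta^*)<\ell$. Its corridor satisfies $\log(Z(z)/Z(0))\ge\langle\theta^*,z\rangle-o(1)$.

(b) If $\ell>R$, then some corridor and some $b\in\{\pm e_1,\dots,\pm e_d\}$ satisfy $\log(Z(0)/Z(b))\ge c\epsilon s$.

*Proof.* (a) By Lemma 5 with $b=0$, we have $\epsilon^{-3}\le\tau<\epsilon^{-4}$ with $Q_0$-probability $1-o(1)$. On this event, (5) gives
$$S_\tau/\tau=\nabla\Lambda(\theta^*)+O(1/m+m/\tau)=\nabla\Lambda(\theta^*)+o(1).$$

Use the grid (1) with $t_0=\lceil\epsilon^{-3/4}\rceil$, and let $t_k$ be the last grid time not exceeding $\tau$. Steps are bounded and $t_k/\tau\to1$, so $\theta_k=\theta^*+o(1)$.

Apply Lemma 4 with $\Theta$ a compact neighborhood of $\theta^*$. It holds for all $k$ simultaneously, so it covers this random index. Since $\sqrt{2\epsilon}\log(\epsilon^{-4})\to0$, downward induction gives $\theta_0=\theta^*+o(1)$ with probability $1-o(1)$. As $\epsilon t_0\to0$, Lemmas 3(ii) and 2 prove the claim.

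(b) Take $\nu$ and $\theta^*$ from Lemma 1(iii), and put $M=\max_{x\in A}\langle\nu,x\rangle$. For $im\le s$, rounding removes from $q_i$ every step with $\langle\nu,x\rangle<M$. So for $t\le s$, all points $x\in\Gamma_t$ satisfy $\langle\nu,x\rangle=tM$.

Choose $b\in\{\pm e_i\}$ with $\langle\nu,b\rangle<0$. A walk from $b$ always satisfies $\langle\nu,b+S_t\rangle<tM$, so it has $\tau>s$. Lemma 5 with $u=s$ proves the claim. ∎

*Proof of Theorem 1.* For the upper bounds, apply Theorem 2 and let $r\downarrow r_*$ in case (a), or $r\uparrow R$ in case (b). This already settles (a) when $r_*=0$.

For the lower bounds, fix $0<r<\liminf r_\epsilon$. Take $U=m\lfloor c_0N/m\rfloor$, where $c_0=1/(4\max_{x\in A}|x|)\le1/4$. The quantity $Ne^{-r/\sqrt{2\epsilon}}$ grows faster than every power of $1/\epsilon$. Hence (3) holds, and $s\ge cNe^{-r/\sqrt{2\epsilon}}$. Also $2U+1\le T$. Reduction modulo $n$ is injective on the positions reachable in $U$ steps from our fixed starting cells, so we may work in $\mathbb Z^d$.

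We attack time $U+1$. At time $U+1+t$, for $1\le t\le U$, release the number of users in $\Gamma_t$ plus $Lap(1/\epsilon)$ noise. Consider the event that this value exceeds the known count of the other users by at least $1$. Its probability is $1/2$ if the target is in $\Gamma_t$, and $e^{-\epsilon}/2$ otherwise. The intersection of these events therefore has probability proportional to (6).

In case (a), do the same at the times $U+1-t$, using a corridor for the reflected law. In both cases, let $O$ be the intersection of all the events used. On every input, $O$ has probability at least $(e^{-\epsilon}/2)^{2U}\ge e^{-N/2}$, while $\delta\le e^{-N}$. So $\delta$ changes the resulting lower bound by only $o(1)$.

In case (a), choose $0<\ell'<\ell<r<r_*$. For each direction of time, let $\theta^*$ maximize $\langle\theta,z\rangle$ over the corresponding ball of radius $\ell'$. Past and future are independent, so Theorem 3(a) gives
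$$\mathrm{TPL}(z)\ge h_{\ell'}(z)+h_{\ell'}(-z)-o(1).$$
Now let $\ell'\uparrow r_*$.

In case (b), choose $R<\ell<r$. Theorem 3(b) gives $\mathrm{TPL}\ge c\epsilon Ne^{-r/\sqrt{2\epsilon}}-o(1)$. Since $\sqrt\epsilon\log(c\epsilon)\to0$, letting $r\downarrow R$ completes the proof. ∎

**Remark 1.** When $\delta=0$ and $n$ is finite, the server need not choose special regions. Suppose it publishes the whole histogram with $Lap(2/\epsilon)$ noise, which is $\epsilon$-DP. Subtract the other users' counts. Consider the event that all cells in $\Gamma_t$ show at least $1$ and all other cells show at most $0$. Its probability is proportional to $e^{\epsilon/2}$ if the target is in $\Gamma_t$, and to $e^{-\epsilon/2}$ otherwise. This again produces (6), so Theorem 1 also gives the leakage of the plain noisy histogram.

## V. Bounding the Leakage

Can a small constant budget protect neighboring cells forever? On an infinite map with $\delta=0$, it cannot.

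**Corollary 1.** Let $n=\infty$ and $\delta=0$. For every fixed $\epsilon>0$, $\mathrm{TPL}=\Theta(T)$ as $T\to\infty$. As $\epsilon\to0$, both the lower and the upper limit of $\mathrm{TPL}/T$ are $\exp(-(R+o(1))/\sqrt{2\epsilon})$.

*Proof.* Theorem 1(b) allows $T$ to grow arbitrarily fast with $1/\epsilon$, which gives the second statement. The first follows because $\mathrm{TPL}$ is nondecreasing in $\epsilon$ and is at most $\epsilon T$. ∎

However, the budget needs to decrease only slowly with the horizon.

**Corollary 2 (Optimal budget).** Fix $\alpha>0$, and let $r_\alpha\in(0,R)$ be the unique solution of $W_r=\alpha$. As $N\to\infty$, the supremum of the budgets for which $\mathrm{TPL}\le\alpha$ is
$$\epsilon^*=\frac{r_\alpha^2+o(1)}{2\log^2N}.$$

*Proof.* For $r\in(0,R)$ and $\epsilon=r^2/(2\log^2N)$, Theorem 1(a) gives $\mathrm{TPL}\to W_r$. This limit is below $\alpha$ if $r<r_\alpha$ and above $\alpha$ if $r>r_\alpha$. Monotonicity in $\epsilon$ completes the proof. ∎

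For large $N$, the server can therefore take any event-level mechanism and run it with $\epsilon=r^2/(2\log^2N)$, for a fixed $r<r_\alpha$. Table II compares budgets on the two-way road, where $c_\alpha=(\arctan\sinh(\alpha/4))^2$.

**Table II. Budgets that protect neighboring cells at level $\alpha$.**

| Setting | Certified by [1]–[3] | Optimal, up to $1+o(1)$ |
|---|---|---|
| Infinite road, $\delta=0$ | $\alpha/T$ | $c_\alpha/\log^2T$ |
| Ring of $n\le T$ cells, $\delta=0$ | $O(\alpha/n)$ | $c_\alpha/\log^2n$ |
| Infinite road, $T\ge\log(1/\delta)$ | $\alpha/T$ | $c_\alpha/(\log\log(1/\delta))^2$ |

**Discussion.** The results are asymptotic. We have not made the error terms explicit, so Corollary 2 is not a numerical certificate for a given $N$. Theorem 1 also leaves open the precise size of the leakage when $r_\epsilon\to R$. Finally, as in [1], the adversary knows the mobility model but none of the target's other locations.

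## VI. Related Work

Pufferfish privacy [7] and Bayesian DP [10] formalize privacy under correlated priors. Definition 2 is a Pufferfish guarantee whose secret pairs are nearby cells. Cao et al. [1] introduced the temporal setting and its forward and backward leakages. Song et al. [2] calibrate noise through Markov quilts, and Bai et al. [3] extend that approach to general DP mechanisms. Both pay for every time point until the two walks have the same support, which explains their entries in Table II.

Ghosh and Kleinberg [9] study the worst inferential leakage over all $\epsilon$-DP mechanisms. They determine it for positively affiliated binary data and bound it under a Dobrushin-type condition. We follow them in treating an output as an external field that reweights the prior. Other results for Markov data assume a binary chain [11], assume that all transition probabilities are positive [12], or give total-variation guarantees for positive recurrent chains [13]. These assumptions exclude Example 1.

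The closest mathematical work is by Khanin, Khmelev and Sobolevskii [4]. They show that minimizers of a quadratic action in a bounded time-dependent potential can have velocity of order $\log T$, and no more. We take two ideas from them. One is to compare a trajectory with its chords on geometrically spaced scales. The other is to use a moving potential whose velocity is logarithmic in time.

Their setting is deterministic, and their upper and lower constants differ. Here we treat sums over lattice paths and likelihoods that need not factor over time, and our constants match. Bounded steps also place infinite tilts at a finite Fisher distance. This produces the threshold $R$ and the linear regime, which have no counterpart in their result.

## VII. Conclusions

For random-walk mobility, the leakage between neighboring cells is governed by $\sqrt{2\epsilon}\log N$ and the Fisher geometry of the step law. It converges to an explicit width below a finite threshold and is proportional to $N$, at an exponentially small rate, above it. The optimal budget is of order $1/\log^2N$. Open directions include the critical window, explicit error terms, and road networks without translation invariance.

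## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We first bound the length of a ray. Let $\nu$ be a nonzero integer vector, and put $y(x)=\max_{x'\in A}\langle\nu,x'\rangle-\langle\nu,x\rangle$. On $A$, this is a nonnegative integer. Let $\sigma(\theta)=\mu_\theta(y>0)/\mu_\theta(y=0)$. For $u\ge0$,
$$\sigma(\theta+u\nu)\le e^{-u}\sigma(\theta),\qquad \|\nu\|^2_{\theta+u\nu}=\operatorname{Var}_{\mu_{\theta+u\nu}}(y)\le(\max_Ay)^2e^{-u}\sigma(\theta).$$
So the entire ray from $\theta$ in direction $\nu$ has Fisher length at most
$$2(\max_Ay)\sqrt{\sigma(\theta)}.\tag{7}$$

(i) By (7), $R<\infty$. The minimum of $\rho(0,\cdot)$ on a Euclidean sphere about $0$ is positive and strictly increasing in the radius, because a curve to a larger sphere must cross an annulus. These minima increase to $R$. Hence $R>0$, each $B_r$ with $r<R$ is compact, and the union of these balls is unbounded. In particular, $W_r\to\infty$ as $r\uparrow R$.

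Each ball is the intersection of the larger balls and lies in their interiors. Since $\rho$ is a length metric, each ball of positive radius is also the closure of the union of the smaller balls. This gives continuity and strict monotonicity.

(ii) We have $\mu_{\theta'}\le e^{D|\theta-\theta'|}\mu_\theta$ pointwise. A variance is a minimum of mean squared deviations, so $\|u\|_{\theta'}^2\le e^{D|\theta-\theta'|}\|u\|_\theta^2$ for all $\theta,\theta',u$. By Taylor's theorem,
$$\mathrm{KL}(\mu_\theta\|\mu_{\theta'})=\Lambda(\theta')-\Lambda(\theta)-\langle\nabla\Lambda(\theta),\theta'-\theta\rangle=\tfrac12\|\theta'-\theta\|_{\theta''}^2$$
for some $\theta''$ on the chord. Every point of the given curve $\phi$ is within Euclidean distance $L$ of $\theta''$. Therefore $\|\theta'-\theta\|_{\theta''}\le\int\|\phi'\|_{\theta''}\le e^{DL/2}\lambda$.

(iii) Choose points $\theta^{(j)}$ with $|\theta^{(j)}|\to\infty$, $\rho(0,\theta^{(j)})\to R$ and $\theta^{(j)}/|\theta^{(j)}|\to v$. The laws $\mu_{\theta^{(j)}}$ concentrate on the steps that maximize $\langle v,\cdot\rangle$. These steps lie in a facet of $\operatorname{conv}A$. Let $\nu$ be an integer outer normal of that facet, so that $\sigma(\theta^{(j)})\to0$.

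By (7), we can fix $j$ with $\sigma(\theta^{(j)})<1$ and a curve from $0$ to $\theta^{(j)}$ whose Fisher length, added to that of the ray, is at most $\ell$. Follow this curve and then the ray, stopping at $\theta^*=\theta^{(j)}+(\log m)\nu$. Then $\sigma(\theta^*)<1/m$. ∎

*Proof of Lemma 2.* For every $\theta$,
$$p_t(x)=e^{t\Lambda(\theta)-\langle\theta,x\rangle}P_\theta(S_t=x).\tag{8}$$
This gives the upper bound.

Now take $\theta=\vartheta(x/t)$, so that $x$ is the mean of $S_t$ under $P_\theta$. Let $\chi_\theta$ be the characteristic function of a centered step. Fourier inversion gives
$$P_\theta(S_t=x)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\chi_\theta(u)^t\,du.$$
By aperiodicity, $|\chi_\theta(u)|\le e^{-c|u|^2}$ on this cube. Also $\chi_\theta(u/\sqrt t)^t-e^{-\|u\|_\theta^2/2}\to0$. Both statements are uniform for $\theta$ in a compact set. Dominated convergence therefore gives, uniformly,
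$$p_t(x)=(1+o(1))(2\pi t)^{-d/2}(\det H(\theta))^{-1/2}e^{-tI(x/t)}.$$
The remaining claims follow, because $tI(x/t)-tI((x-z)/t)=\langle\theta,z\rangle+O(1/t)$. ∎

## Appendix B. Proof of Lemma 4

For $j\ge1$, let $\Delta_j=t_j-t_{j-1}$ and $v_j=(S_{t_j}-S_{t_{j-1}})/\Delta_j$. Since $\eta t_0\to\infty$, we have $\Delta_j=(1+o(1))\eta t_{j-1}$. Define
$$g_j=t_{j-1}I(w_{j-1})+\Delta_jI(v_j)-t_jI(w_j).$$
Convexity gives $g_j\ge0$. The partial sums are
$$G_j=\sum_{i=1}^jg_i=t_0I(w_0)+\sum_{i=1}^j\Delta_iI(v_i)-t_jI(w_j).$$
Thus $G_j$ is the excess cost of the path over its chord up to time $t_j$.

**Step 1: The excess cost is small at every scale.** Condition on a value of $S_{t_j}$ with $\theta_j\in\Theta$. By Lemma 2, each value of $(S_{t_0},\dots,S_{t_{j-1}})$ has conditional $P$-probability at most $Ct_j^{d/2}e^{-G_j}$. There are at most $(Ct_j)^{dj}$ such values, and $j\le2\eta^{-1}\log t_j$. Put
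$$\zeta(t)=\epsilon t+C_1\eta^{-1}\log^2t$$
with $C_1$ sufficiently large. By Lemma 3(i),
$$Q_a\big(\theta_j\in\Theta,\ G_j>\zeta(t_j)\big)\le t_j^{-2}.$$
Summing over $j$ shows that, with probability $1-o(1)$,
$$G_j\le\zeta(t_j)\quad\text{for every }j\text{ with }\theta_j\in\Theta.\tag{9}$$

We work on this event. Since $\eta^{-1}t_0^{-1}\log^2t_0=O(\epsilon^{5/8}\log^2(1/\epsilon))$, we have, uniformly for $t'\ge t\ge t_0$,
$$\frac{\zeta(t)}t=o(\sqrt\epsilon),\qquad\int_t^{t'}\frac{\zeta(u)}{u^2}\,du=\epsilon\log\frac{t'}t+o(\sqrt\epsilon).\tag{10}$$

**Step 2: Excess cost controls Fisher distance.** Suppose $j\ge1$ and $\theta_j\in\Theta$. Let $J(v,w)=I(v)-I(w)-\langle\nabla I(w),v-w\rangle$. The identity
$$t_{j-1}(w_{j-1}-w_j)+\Delta_j(v_j-w_j)=0\tag{11}$$
implies that $g_j=t_{j-1}J(w_{j-1},w_j)+\Delta_jJ(v_j,w_j)$. By (9) and (10),
$$J(v_j,w_j)\le\zeta(t_j)/\Delta_j=o(\sqrt\epsilon/\eta)=o(1).$$

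The function $J(\cdot,w_j)$ is convex and has minimum $0$ at $w_j$. Its Hessian is uniformly positive definite near the compact set $\nabla\Lambda(\Theta)$. Hence $v_j-w_j=o(1)$, and by (11) also $w_{j-1}-w_j=o(1)$. In particular, $\theta_{j-1}$ is defined.

Let $\lambda_j$ be the norm of $w_{j-1}-w_j$ in the quadratic form $\nabla^2I(w_j)$. The straight segment in velocity coordinates shows that $\rho(\theta_{j-1},\theta_j)\le(1+o(1))\lambda_j$. Taylor's theorem and (11) give
$$g_j=(1+o(1))\frac{\lambda_j^2}2\Big(t_{j-1}+\frac{t_{j-1}^2}{\Delta_j}\Big)=(1+o(1))\frac{\lambda_j^2\,t_{j-1}t_j}{2\Delta_j}.$$
Therefore
$$\rho(\theta_{j-1},\theta_j)^2\le(2+o(1))\,\frac{g_j}{t_j}\cdot\frac{\Delta_j}{t_{j-1}}.\tag{12}$$

**Step 3: Summing over scales.** Take $i<k$ as in the lemma, and put $L=\log(t_k/t_i)$. Then
$$\sum_{j=i+1}^k\frac{\Delta_j}{t_{j-1}}=(1+o(1))L.$$
Summation by parts, followed by (9), the monotonicity of $\zeta$, and (10), gives
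$$\sum_{j=i+1}^k\frac{g_j}{t_j}\le\frac{G_k}{t_k}+\sum_{j=i+1}^{k-1}G_j\Big(\frac1{t_j}-\frac1{t_{j+1}}\Big)\le\epsilon L+o(\sqrt\epsilon).$$
By (12), the triangle inequality and Cauchy–Schwarz,
$$\rho(\theta_i,\theta_k)^2\le(2+o(1))\,L\big(\epsilon L+o(\sqrt\epsilon)\big)=2\epsilon L^2+o(1).$$
The last equality uses $\sqrt{2\epsilon}\,L\le r$. Taking square roots proves the lemma. ∎

## Appendix C. Proof of Lemma 5

We use the following standard bound.

**Method of types** [14, Theorem 11.1.4]. Let $q$ and $q'$ be distributions on $A$, and suppose all masses of $q$ are multiples of $1/m$. Then $m$ independent samples from $q'$ have empirical distribution $q$ with probability at least $(m+1)^{-|A|}e^{-m\mathrm{KL}(q\|q')}$.

**Step 1: The cost of conforming.** Let $\epsilon^{-4}\le t\le U$ and $k=\lfloor t/m\rfloor$, so that $k\to\infty$. We compare the first $k$ blocks with the single tilt
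$$\omega=\phi\big(\kappa\log(K/k)\big).$$
Note that $|\omega|\le C_0\log(1/\epsilon)$, and that $\omega=0$ when $t=U$.

For $i\le k$, the curve parameters of $\psi_i$ and $\omega$ differ by $\kappa y_i$, where $y_i=|\log(k/i)-1|$. By (4) and Lemma 1(ii),
$$\mathrm{KL}(\mu_{\psi_i}\|\mu_\omega)\le\beta^2\epsilon\,y_i^2\exp(D\epsilon^{-1/4}\kappa y_i).$$
Since $\epsilon^{-1/4}\kappa\to0$, dominated convergence gives
$$\frac1k\sum_{i\le k}y_i^2\exp(D\epsilon^{-1/4}\kappa y_i)\longrightarrow\int_0^1\big(\log(1/v)-1\big)^2dv=1.$$
Here we write $i=\lceil vk\rceil$ and use $Cv^{-1/2}$ as the dominating function.

Replacing $\mu_{\psi_i}$ by $q_i$ moves each mass by $O(1/m)$. This changes the divergence by $O((\log m+|\omega|)/m)=o(\epsilon)$. The method of types now gives
$$P_\omega(\text{block }i\text{ has empirical distribution }q_i\text{ for all }i\le k)\ge e^{-(\beta^2+o(1))\epsilon t}.\tag{13}$$

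**Step 2: Comparing with arbitrary paths.** For $x\in\Gamma_t$, let $\mathcal C(t,x)$ be the event that $S_t=x$ and the first $t$ steps begin some conforming path.

All conforming paths occupy the same point at time $km$. So one fixed continuation of fewer than $m$ steps extends every path counted in (13) to a path in $\mathcal C(t,x)$. Under $P_\omega$, this continuation has probability at least $e^{-Cm\log(1/\epsilon)}=e^{-o(\epsilon t)}$. Undoing the tilt, we get
$$P(\mathcal C(t,x))\ge e^{t\Lambda(\omega)-\langle\omega,x\rangle}\,e^{-(\beta^2+o(1))\epsilon t}.$$
By (8), $p_t(x-b)\le e^{t\Lambda(\omega)-\langle\omega,x-b\rangle}$. Since $\langle\omega,b\rangle=o(\epsilon t)$, it follows that
$$P(\mathcal C(t,x))\ge e^{-(\beta^2+o(1))\epsilon t}\,p_t(x-b),\tag{14}$$
uniformly in $t$ and $x$.

**Step 3: Comparing likelihoods.** Let $V(t,x)$ be the expected product of the factors of (6) after time $t$, given position $x$ at time $t$. A path with $\tau=t$ gains no factor before time $t$. A conforming path gains $e^\epsilon$ at every time from $\epsilon^{-3}$ on. Hence
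$$Z(b;\tau=t)\le e^\epsilon\sum_{x\in\Gamma_t}p_t(x-b)V(t,x),\qquad Z(0)\ge e^{\epsilon(t-\epsilon^{-3})}\sum_{x\in\Gamma_t}P(\mathcal C(t,x))V(t,x).$$
Put $c=(1-\beta^2)/3$. By (14) and $\epsilon^{-3}=o(t)$, we obtain $Z(b;\tau=t)\le e^{-2c\epsilon t}Z(0)$ for small $\epsilon$.

Finally, $Z(b;\tau=\infty)\le1$, while (13) with $t=U$ and $\omega=0$ gives $Z(0)\ge e^{2c\epsilon U}$. Summing over the possible values of $\tau$,
$$Z(b;\tau\ge u)\le C\epsilon^{-1}e^{-2c\epsilon u}Z(0)\le e^{-c\epsilon u}Z(0),$$
because $\epsilon u\ge\epsilon^{-3}$. ∎
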